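\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title[Tensor and Matrix Nuclear Norms]{Approximating the Tensor Nuclear Norm by Matrix Nuclear Norms: the Exponent $N/2-\Theta(N/\log N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real $N$-tensors of dimensions $n\times\dots\times n$, we study the smallest factor within which the tensor nuclear norm can be approximated by the nuclear norm of a matrix, of any size, that depends linearly on the tensor. We show that, up to a constant depending only on $N$, this factor is attained by averaging the ordinary flattenings along all sets of modes. For $N=3$ it has order $\sqrt n$. For every $N\geq3$ it lies, up to constants depending only on $N$, between $n^{N/2-4N/\log_2N}$ and $n^{(N-1)(1/2-1/(4k))}$, where $k=\lceil\log_2N\rceil$. Thus the exponent of $n$ is $N/2-\Theta(N/\log N)$. The upper bound uses only $k$ flattenings, and it improves the known exponent $N/2-1$ for all $N\geq10$.
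\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The nuclear norm is the standard convex substitute for the rank of a matrix \cite{candes-recht}, and its counterpart for tensors gives strong guarantees in tensor completion \cite{yuan-zhang}. The tensor nuclear norm is, however, NP-hard to compute \cite{friedland-lim}. In practice one rearranges the tensor into one or several matrices and uses their nuclear norms \cite{gandy,square}. This raises the question of how much must be lost in passing from the tensor to a matrix.

Hu \cite{hu} proved that, for an $N$-tensor of dimensions $n\times\dots\times n$, the flattening in one mode loses at most a factor $n^{N/2-1}$. For that flattening the exponent is correct, by the known order of the best rank one approximation ratio \cite{lnsu}. Sphere coverings save a power of $\log n$ \cite{he}, and up to such factors $n^{N/2-1}$ is the best polynomial time ratio that we have found in the literature, see also \cite[Remark 2]{tang}. But there are many other ways to make a matrix from a tensor. One can flatten along any set of modes \cite{square}, combine several flattenings, or apply a general linear map, such as the Young flattenings of \cite{landsberg-ottaviani}. For the tensor rank, the limits of general linear maps were studied in \cite{egow}.

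This article studies them for the nuclear norm. Let $\kappa_N(n)$ be the best approximation factor that the nuclear norm of a linear image of the tensor can achieve, with no restriction on the size of the matrix. We show that general linear maps gain at most a factor $(1+\sqrt2)^N$ over the largest nuclear norm of an ordinary flattening. It follows that Hu's factor $\sqrt n$ for $3$-tensors is optimal among all linear maps, up to an absolute constant. For higher orders we prove
\[
c_N\,n^{\frac N2-\frac{4N}{\log_2N}}\ \leq\ \kappa_N(n)\ \leq\ C_N\,n^{\frac{N-1}2-\frac{N-1}{4\lceil\log_2N\rceil}} .
\]
So $\lceil\log_2N\rceil$ singular value decompositions lower the exponent by an amount of order $N/\log N$, and no matrix nuclear norm lowers it by a larger order. Gaussian tensors would suggest an exponent near $N/4$. The much worse tensors in our lower bound are random compressions of Kronecker powers of the determinant. We place the coefficient of $N/\log_2N$ asymptotically between $1/4$ and $1$. We do not determine this coefficient, nor the exact exponent for any single $N\geq4$.

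The proofs draw on three earlier results: the iterated noncommutative Khintchine inequality \cite{haagerup-pisier}, the recent weak multiplicativity of the complex spectral norm \cite{conjugate}, and Lata\l a's moment bound for Gaussian chaoses \cite{latala}. We prove the first two in the forms that we need, and quote the third.

Section~\ref{sec:nuclear} fixes the notation. Section~\ref{sec:flatten} reduces general linear maps to flattenings and settles the case of $3$-tensors. Higher orders are treated in Sections~\ref{sec:power} and \ref{sec:bound}, and unequal dimensions and nonlinear maps in Section~\ref{sec:general}.

\section{Tensor Nuclear Norm}\label{sec:nuclear}
We write $[n]=\{1,\dots,n\}$. The space $\mathbb R^{I_1\times\dots\times I_N}$ of $N$-tensors carries the entrywise inner product and the Hilbert-Schmidt norm $\|\cdot\|_{\HS}$. When all the dimensions equal $n$, we denote it by $\mathbb T_{N,n}$. The \textit{spectral norm} and the \textit{nuclear norm} are
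\[
\|\mathcal A\|:=\max_{\|\mathbf x_1\|=\dots=\|\mathbf x_N\|=1}|\langle\mathcal A,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle|,\qquad
\|\mathcal A\|_\ast:=\max_{\|\mathcal T\|\leq1}\langle\mathcal T,\mathcal A\rangle .
\]
Both are invariant under an orthogonal change of basis in each mode, and the unit ball of $\|\cdot\|_\ast$ is the convex hull of the rank one tensors of unit length. For matrices they are the usual spectral and nuclear norms. We have
\begin{equation}\label{basic}
\|\mathcal A\|_{\HS}^2\leq\|\mathcal A\|\,\|\mathcal A\|_\ast\qquad\text{and}\qquad
\|\mathcal A\|_{\HS}\leq\sqrt{I_1\cdots I_{N-1}}\,\|\mathcal A\|,
\end{equation}
the second because every mode $N$ vector of $\mathcal A$ has length at most $\|\mathcal A\|$.

The \textit{complex spectral norm} $\|\mathcal A\|_{\mathbb C}$ is defined in the same way with complex unit vectors. Splitting these into real and imaginary parts gives, for real $\mathcal A$,
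\begin{equation}\label{complex}
\|\mathcal A\|\leq\|\mathcal A\|_{\mathbb C}\leq2^{N/2}\|\mathcal A\|.
\end{equation}
The symbols $c_N$ and $C_N$ denote positive constants that depend only on $N$ and may change from line to line.

Tensors of large nuclear norm will come from a standard net argument.
\begin{lemma}[Random Tensors]\label{lem:random}
Let $N\geq2$, and let $\mathcal B$ be a random tensor in $\mathbb T_{N,n}$. Suppose that for all unit vectors $\mathbf x_1,\dots,\mathbf x_N$ the variable $\langle\mathcal B,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle$ has $L^2$ norm $1$ and $L^{Nn}$ norm at most $M$. Then some nonzero value of $\mathcal B$ satisfies
\[
\|\mathcal B\|_\ast\geq\frac{n^{N/2}}{5\cdot2^NM}\,\|\mathcal B\|_{\HS}.
\]
\end{lemma}

\begin{proof}
The unit sphere of $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points. Restricting every $\mathbf x_i$ to this net decreases the maximum that defines $\|\mathcal B\|$ by a factor at most $2^N$. Hence $\E\|\mathcal B\|^{Nn}\leq5^{Nn}(2^NM)^{Nn}$, and so $\E\|\mathcal B\|^2\leq(5\cdot2^NM)^2$. Since $\E\|\mathcal B\|_{\HS}^2=n^N$, some nonzero value has $\|\mathcal B\|_{\HS}/\|\mathcal B\|\geq n^{N/2}/(5\cdot2^NM)$. Now use \eqref{basic}.
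\end{proof}

\section{Matrix Flattening}\label{sec:flatten}
For $S\subseteq[N]$, the \textit{matrix flattening of $\mathcal A$ along $S$} is the matrix $A_{(S)}$ that has the entries of $\mathcal A$, with rows indexed by the modes in $S$ and columns indexed by the modes in $S^c$. A rank one tensor of unit length flattens to a matrix of nuclear norm $1$. Therefore
\[
\|\mathcal A\|_\flat:=\max_{S\subseteq[N]}\|A_{(S)}\|_\ast\leq\|\mathcal A\|_\ast .
\]
Let
\[
\rho_N(n):=\max\big\{\|\mathcal A\|_\ast/\|\mathcal A\|_\flat : 0\neq\mathcal A\in\mathbb T_{N,n}\big\}.
\]
Let $\kappa_N(n)$ be the infimum of the numbers $D$ for which there is a linear map $L$ from $\mathbb T_{N,n}$ to a space of real matrices, of any size, such that
\begin{equation}\label{distortion}
\|L(\mathcal A)\|_\ast\leq\|\mathcal A\|_\ast\leq D\,\|L(\mathcal A)\|_\ast\quad\text{for all }\mathcal A\in\mathbb T_{N,n}.
\end{equation}
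Taking $L$ block diagonal, we see that this covers all weighted sums of nuclear norms of linear images.

To compare the two quantities we need some notation. Let $\mathbf z_1,\dots,\mathbf z_N$ be independent uniform vectors in $\{-1,1\}^n$. For $\alpha\in[n]^S$, put $z_\alpha:=\prod_{i\in S}z_{i,\alpha_i}$. For a family $W=(W_\gamma)_{\gamma\in[n]^N}$ of real symmetric $d\times d$ matrices, let $W_{(S)}$ be the block matrix $[W_{\alpha\beta}]$ with $\alpha\in[n]^S$ and $\beta\in[n]^{S^c}$, and put
\[
\|W\|_{\max}:=\max_{S\subseteq[N]}\|W_{(S)}\|.
\]
The next lemma is a form of the iterated noncommutative Khintchine inequality of Haagerup and Pisier \cite{haagerup-pisier}. The proof follows the truncation method of \cite{haagerup-musat}.

\begin{lemma}[Khintchine Inequality]\label{lem:khintchine}
For any two such families $W$ and $(L_\gamma)$, we have
\[
\sum_\gamma\langle W_\gamma,L_\gamma\rangle\leq(1+\sqrt2)^N\,\|W\|_{\max}\ \E\Big\|\sum_\gamma z_\gamma L_\gamma\Big\|_\ast .
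\]
\end{lemma}

\begin{proof}
Let $W$ maximize the left hand side subject to $\|W\|_{\max}\leq1$, let $M$ be the maximum, and put $X:=\sum_\gamma z_\gamma W_\gamma$. We first show that
\begin{equation}\label{product}
\|X\mathbf u\|_{L^2}\leq(1+\sqrt2)^{|S|}\quad\text{whenever }\ \mathbf u=\sum_{\alpha\in[n]^S}z_\alpha\mathbf u_\alpha,\quad\mathbf u_\alpha\in\mathbb R^d,\quad\sum_\alpha\|\mathbf u_\alpha\|^2=1.
\end{equation}
For $i\in S$, write $z_{i,a}z_{i,b}=\delta_{ab}+\xi_{i,ab}$. Then $\|\sum_{a,b}c_{ab}\xi_{i,ab}\|_{L^2}^2=\sum_{a<b}(c_{ab}+c_{ba})^2\leq2\sum_{a,b}c_{ab}^2$. Expand $X\mathbf u$ according to the set $J\subseteq S$ of modes in which the term $\delta_{ab}$ is chosen. The part belonging to $J$ is
\[
\sum_{\beta\in[n]^{J^c}}\ \sum_{\alpha\in[n]^{S\setminus J}}\ \prod_{i\in S\setminus J}\xi_{i,\beta_i\alpha_i}\prod_{i\notin S}z_{i,\beta_i}\ \mathbf c_{\beta\alpha},\qquad
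\mathbf c_{\beta\alpha}:=\sum_{\mu\in[n]^J}W_{\beta\mu}\mathbf u_{\mu\alpha}.
\]
Here $\sum\|\mathbf c_{\beta\alpha}\|^2\leq\|W_{(J^c)}\|^2\leq1$. Since the modes are independent, this part has $L^2$ norm at most $2^{|S\setminus J|/2}$. Summing over $J$ gives \eqref{product}.

Put $t:=\frac12(1+\sqrt2)^N$, and let $X'$ be obtained from $X$ by clipping its eigenvalues to $[-t,t]$. As $|x|-t\leq x^2/(4t)$ for all real $x$, we can write $X-X'=XYX$ with $\|Y\|\leq1/(4t)$. Define $W'_\gamma:=\E\,z_\gamma(X-X')$. If $\mathbf u$ is as in \eqref{product} and $\mathbf v$ is of the same form for $S^c$, then
\[
\sum_{\alpha,\beta}\langle\mathbf u_\alpha,W'_{\alpha\beta}\mathbf v_\beta\rangle=\E\langle X\mathbf u,YX\mathbf v\rangle\leq\frac{(1+\sqrt2)^N}{4t}=\frac12 .
\]
Thus $\|W'\|_{\max}\leq\frac12$, and
\[
M=\E\Big\langle X',\sum_\gamma z_\gamma L_\gamma\Big\rangle+\sum_\gamma\langle W'_\gamma,L_\gamma\rangle\leq t\,\E\Big\|\sum_\gamma z_\gamma L_\gamma\Big\|_\ast+\frac M2 .
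\]
The result follows.
\end{proof}

\begin{theorem}[Universality of Flattenings]\label{thm:universal}
Let $L$ be a linear map from $\mathbb T_{N,n}$ to a space of real matrices with $\|L(\mathcal A)\|_\ast\leq\|\mathcal A\|_\ast$ for all $\mathcal A$. Let $O=O_1\otimes\dots\otimes O_N$, where the $O_i$ are independent Haar distributed orthogonal matrices. Then
\begin{equation}\label{universal}
\E\|L(O\mathcal A)\|_\ast\leq(1+\sqrt2)^N\|\mathcal A\|_\flat\quad\text{for all }\mathcal A\in\mathbb T_{N,n}.
\end{equation}
Consequently,
\begin{equation}\label{kappa-rho}
(1+\sqrt2)^{-N}\rho_N(n)\leq\kappa_N(n)\leq2^N\rho_N(n).
\end{equation}
\end{theorem}

\begin{proof}
Replacing $L$ by $\frac12\left[\begin{smallmatrix}0&L\\L^{\mathsf T}&0\end{smallmatrix}\right]$ preserves nuclear norms. So we may assume that $L(\mathcal A)=\sum_\gamma a_\gamma L_\gamma$ with symmetric $L_\gamma$. Then
\[
\Big\|\sum_\gamma z_\gamma L_\gamma\Big\|_\ast=\|L(\mathbf z_1\otimes\dots\otimes\mathbf z_N)\|_\ast\leq n^{N/2}.
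\]
Let $Y$ be obtained from $L(O\mathcal A)$ by replacing each eigenvalue with its sign, and put $W_\gamma:=\E\,(O\mathcal A)_\gamma Y$. Then $\sum_\gamma\langle W_\gamma,L_\gamma\rangle=\E\|L(O\mathcal A)\|_\ast$. By Lemma~\ref{lem:khintchine}, it suffices for \eqref{universal} to show that $\|W_{(S)}\|\leq n^{-N/2}\|A_{(S)}\|_\ast$ for every $S$.

Let $\sum_js_j\mathbf a_j\otimes\mathbf b_j$ be the singular value decomposition of $A_{(S)}$, and put $O_S:=\bigotimes_{i\in S}O_i$. Averaging over one mode at a time shows that the second moment matrix of $O_S\mathbf a_j$ is $n^{-|S|}$ times the identity. The same holds for $O_{S^c}\mathbf b_j$ with $n^{-|S^c|}$. If $\sum\|\mathbf u_\alpha\|^2=\sum\|\mathbf v_\beta\|^2=1$, the Cauchy-Schwarz inequality therefore gives
\[
\sum_{\alpha,\beta}\langle\mathbf u_\alpha,W_{\alpha\beta}\mathbf v_\beta\rangle
=\sum_js_j\,\E\Big\langle\sum_\alpha(O_S\mathbf a_j)_\alpha\mathbf u_\alpha,\ Y\sum_\beta(O_{S^c}\mathbf b_j)_\beta\mathbf v_\beta\Big\rangle\leq n^{-N/2}\sum_js_j .
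\]
This proves \eqref{universal}.

If $L$ satisfies \eqref{distortion}, then $\|\mathcal A\|_\ast=\E\|O\mathcal A\|_\ast\leq D(1+\sqrt2)^N\|\mathcal A\|_\flat$. This is the first inequality in \eqref{kappa-rho}. For the second, take $L(\mathcal A)=2^{-N}\bigoplus_SA_{(S)}$.
\end{proof}

\begin{corollary}[$3$-Tensors]\label{cor:three}
There is an absolute constant $c>0$ such that $c\sqrt n\leq\kappa_3(n)\leq\sqrt n$ for all $n$.
\end{corollary}

\begin{proof}
The upper bound is Hu's inequality $\|\mathcal A\|_\ast\leq\sqrt n\,\|A_{(\{1\})}\|_\ast$ \cite{hu}. For the lower bound, apply Lemma~\ref{lem:random} to a tensor with independent standard Gaussian entries, with $M=\sqrt{3n}$. We get a tensor $\mathcal B\neq0$ with $\|\mathcal B\|_\ast\geq n\|\mathcal B\|_{\HS}/(40\sqrt3)$. Every flattening of $\mathcal B$ has rank at most $n$, so $\|\mathcal B\|_\flat\leq\sqrt n\|\mathcal B\|_{\HS}$. Now use \eqref{kappa-rho}.
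\end{proof}

\section{Tensor Powers}\label{sec:power}
In this section $N\geq1$, the spaces $V_1,\dots,V_N$ are finite dimensional complex Hilbert spaces, $V_S:=\bigotimes_{i\in S}V_i$ and $V:=V_{[N]}$. The power $V^{\otimes q}$ contains $q$ copies of each $V_i$. Let $\mathfrak S_q$ be the symmetric group. For $\sigma=(\sigma_1,\dots,\sigma_N)\in\mathfrak S_q^N$, let $U_\sigma$ be the unitary operator on $V^{\otimes q}$ that permutes the copies of $V_i$ by $\sigma_i$. We identify $\tau\in\mathfrak S_q$ with $(\tau,\dots,\tau)$, and call $\Theta\in V^{\otimes q}$ \textit{symmetric} if every $U_\tau$ fixes it. Define
\[
Z_\Theta(\sigma):=\langle\Theta,U_\sigma\Theta\rangle .
\]
Expectations and $L^p$ norms on a finite group refer to the uniform probability measure. We will bound $Z_\Theta$ from above by the spectral norm, and from below by means of flattenings.

Fix $\mathcal T\in V$. For $a\in[t]^N$, let $P_a$ be the operator on $V^{\otimes t}$ that acts as $\mathcal T\mathcal T^*$ on the copies of $V_1,\dots,V_N$ with numbers $a_1,\dots,a_N$, and as the identity on the others. The following fact is a version of the quantum de Finetti theorem \cite{stormer}.

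\begin{lemma}[Averaging]\label{lem:average}
The operators $H_t:=t^{-N}\sum_{a\in[t]^N}P_a$ satisfy $\limsup_{t\to\infty}\|H_t\|\leq\|\mathcal T\|_{\mathbb C}^2$.
\end{lemma}

\begin{proof}
For an operator $X$ on $V_i$, let $\overline X$ be the sequence, indexed by $t$, of its averages over the $t$ copies of $V_i$. Consider the $C^*$-algebra of bounded sequences of operators on $V^{\otimes t}$ modulo the null sequences. Its norm is the upper limit of the norms. The commutator of two averages has norm $O(1/t)$, so the elements $\overline X$ generate a commutative unital $C^*$-subalgebra. If $\mathcal T\mathcal T^*=\sum_jX_{1,j}\otimes\dots\otimes X_{N,j}$, then $H:=(H_t)$ equals $\sum_j\prod_i\overline X_{i,j}$, and it is a positive element of this subalgebra. Hence $\|H\|=\chi(H)$ for some character $\chi$.

For each $i$, the functional $X\mapsto\chi(\overline X)$ is positive and unital. So it equals $\operatorname{tr}(R_iX)$ for a positive semidefinite $R_i$ of trace one. Diagonalizing the $R_i$ gives $\chi(H)=\langle\mathcal T,(R_1\otimes\dots\otimes R_N)\mathcal T\rangle\leq\|\mathcal T\|_{\mathbb C}^2$.
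\end{proof}

The next proposition is a moment form of weak multiplicativity. The latter is stated in Corollary~\ref{cor:kronecker} and is due to \cite[Lemma 3.2]{conjugate}.

\begin{proposition}[Random Contraction]\label{prop:contraction}
For every $\mathcal T\in V$ and every fixed $p\geq1$,
\[
\limsup_{q\to\infty}\|Z_{\mathcal T^{\otimes q}}\|_{L^p(\mathfrak S_q^N)}^{1/q}\leq\|\mathcal T\|_{\mathbb C}\|\mathcal T\|_{\HS}.
\]
\end{proposition}

\begin{proof}
We may assume that $\|\mathcal T\|_{\HS}=1$. Then $Z:=Z_{\mathcal T^{\otimes q}}$ satisfies $|Z|\leq1$, so we may also assume that $\|\mathcal T\|_{\mathbb C}<1$. Fix $\lambda$ with $\|\mathcal T\|_{\mathbb C}^2<\lambda<1$, and by Lemma~\ref{lem:average} fix $t$ with $\|H_t\|\leq\lambda$.

Given a unit vector $\Phi\in V^{\otimes m}$, call $a\in[m]^N$ \textit{bad} if $\langle\Phi,P_a\Phi\rangle>\lambda$. We bound the proportion $\delta$ of bad tuples by the box argument of Erd\H os \cite{erdos}. In each mode, choose $t$ independent uniform indices from $[m]$. By Jensen's inequality, applied once for each mode, all the $t^N$ tuples formed from them are bad with probability at least $\delta^{t^N}$. This cannot happen when the indices in each mode are distinct, because the average of the $P_a$ over these tuples then has norm $\|H_t\|\leq\lambda$. Hence
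\begin{equation}\label{bad}
\delta^{t^N}\leq Nt^2/m .
\end{equation}

Now compute $Z(\sigma)$ in $q$ steps. Start from $\mathcal T^{\otimes q}$, and in step $s$ contract the current vector with $\mathcal T$ in the copies with numbers $\sigma_1^{-1}(s),\dots,\sigma_N^{-1}(s)$. Given the earlier steps, this tuple $a$ is uniform among the $m^N$ remaining ones, where $m=q-s+1$. The step multiplies the squared length by $\langle\Phi,P_a\Phi\rangle\leq1$, where $\Phi$ is the current vector normalized. Call the step bad if the current vector is nonzero and $a$ is bad for $\Phi$.

Fix $0<\eta<\frac12$. In the first $\lceil(1-\eta)q\rceil$ steps we have $m\geq\eta q$. By \eqref{bad}, each of them is bad with conditional probability at most $\delta_q:=(Nt^2/(\eta q))^{1/t^N}$. So, for large $q$, at least $\eta q$ of them are bad with probability at most $2^q\delta_q^{\eta q}$. Outside this event, $|Z(\sigma)|^2\leq\lambda^{(1-2\eta)q}$. Therefore
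\[
\E|Z|^p\leq\lambda^{(1-2\eta)pq/2}+(2\delta_q^\eta)^q .
\]
Since $\delta_q\to0$, the upper limit in the statement is at most $\lambda^{(1-2\eta)/2}$. Let $\eta\to0$ and $\lambda\to\|\mathcal T\|_{\mathbb C}^2$.
\end{proof}

The \textit{Kronecker power} $\mathcal T^{\boxtimes m}$ is $\mathcal T^{\otimes m}$ regarded as an $N$-tensor with factors $V_1^{\otimes m},\dots,V_N^{\otimes m}$.

\begin{corollary}[Kronecker Powers]\label{cor:kronecker}
If $\|\mathcal T\|_{\HS}=1$, then $\|\mathcal T^{\boxtimes m}\|_{\mathbb C}\leq\|\mathcal T\|_{\mathbb C}^{m/2}$ for all $m\geq1$.
\end{corollary}

\begin{proof}
Put $\mathcal C:=\mathcal T^{\boxtimes m}$. The operator $\E U_\sigma$ is an orthogonal projection that fixes the $q$th power of every rank one tensor. Hence $\|\mathcal C\|_{\mathbb C}^{2q}\leq\E Z_{\mathcal C^{\otimes q}}=\E(Z_{\mathcal T^{\otimes q}})^m$. Take $q$th roots and apply Proposition~\ref{prop:contraction} with $p=m$.
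\end{proof}

For a partition $\mathfrak P$ of $[N]$, let $G_{\mathfrak P}\subseteq\mathfrak S_q^N$ be the subgroup of tuples that are constant on each block. The group $\mathfrak S_q$ acts on $V_S^{\otimes q}$ by permuting the copies. By an \textit{$S$-projection} we mean the orthogonal projection of $V_S^{\otimes q}$ onto a sum of isotypic components of this action. Its \textit{rank} is its rank on $V_S^{\otimes q}$. It acts on $V^{\otimes q}$ through this factor, and it maps symmetric vectors to symmetric vectors.

The point of the next lemma is that all the blocks of $\mathfrak P$ are split at the price of a single rank.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Theta$ be symmetric, let $Q$ be an $S$-projection of rank $r$, and let $\mathfrak P'$ be obtained from $\mathfrak P$ by cutting every block along $S$. Then, for all $p\geq1$,
\[
\|Z_{Q\Theta}\|_{L^p(G_{\mathfrak P})}\leq r\,\|Z_\Theta\|_{L^{2p}(G_{\mathfrak P'})}.
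\]
\end{lemma}

\begin{proof}
Put $G:=G_{\mathfrak P}$. For $x,y\in G$, let $x|y$ be the tuple that agrees with $x$ on $S$ and with $y$ on $S^c$. If $x$ and $y$ are independent and uniform, then $x|y$ is uniform on $G_{\mathfrak P'}$. Define
\[
F(x,y):=Z_\Theta(x|y),\qquad K(x,y):=Z_{Q\Theta}(x|y),\qquad f(x):=K(x,x),\qquad w:=|f|^{p-1},
\]
with $w=1$ if $p=1$. We can write $Q\Theta=\sum_{a=1}^r\mathbf u_a\otimes\mathbf v_a$ with $\mathbf u_a\in V_S^{\otimes q}$ and $\mathbf v_a\in V_{S^c}^{\otimes q}$. So $K(x,y)$ is a sum of $r^2$ products of a function of $x$ and a function of $y$. Choose $\theta$ with $|\theta|=1$ and $\theta f=|f|$. The matrix with entries $|G|^{-1}\theta(x)\sqrt{w(x)w(y)}\,K(x,y)$ has rank at most $r^2$, so its trace is at most $r$ times its Hilbert-Schmidt norm. That is,
\begin{equation}\label{trace}
\|f\|_{L^p}^p\leq r\,\big(\E\,w(x)w(y)|K(x,y)|^2\big)^{1/2}.
\end{equation}

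Next we replace $K$ by $F$. The projection $Q$ is given by a central idempotent $\sum_\tau c(\tau)\tau$ of the group algebra of $\mathfrak S_q$, with $c(\tau)=c(\tau^{-1})$ real. Hence
\[
K(x,y)=\sum_{\tau,\tau'\in\mathfrak S_q}c(\tau)c(\tau')F(\tau x\tau',y).
\]
Since $Q\Theta$ is symmetric, $w(\tau x\tau')=w(x)$. Thus the left and the right translations by $\mathfrak S_q$ are unitary on the weighted space $L^2(G,w)$, and in both actions the idempotent is an orthogonal projection. Consequently $\E_x\,w(x)|K(x,y)|^2\leq\E_x\,w(x)|F(x,y)|^2$ for every $y$. With H\"older's inequality, \eqref{trace} becomes
\[
\|f\|_{L^p}^p\leq r\,\big(\E\,w(x)w(y)|F(x,y)|^2\big)^{1/2}\leq r\,\|F\|_{L^{2p}}\|f\|_{L^p}^{p-1}.
\]
As $f$ is the restriction of $Z_{Q\Theta}$ to $G$, the result follows.
\end{proof}

\section{Bounds from Matrix Nuclear Norms}\label{sec:bound}
We say that sets $S_1,\dots,S_k\subseteq[N]$ \textit{separate the modes} if, for any two distinct modes, some $S_j$ contains exactly one of them. The binary digits of $0,\dots,N-1$ give such a family with $k=\lceil\log_2N\rceil$.

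\begin{proposition}[Upper Bound]\label{prop:upper}
Let $N\geq2$, and let $S_1,\dots,S_k$ separate the modes. For all $\mathcal A,\mathcal T\in\mathbb R^{I_1\times\dots\times I_N}$, we have
\begin{equation}\label{pairing}
|\langle\mathcal T,\mathcal A\rangle|\leq\|\mathcal T\|_{\mathbb C}^{\frac1{2k}}\,\|\mathcal T\|_{\HS}^{1-\frac1{2k}}\prod_{j=1}^k\|A_{(S_j)}\|_\ast^{1/k}.
\end{equation}
Therefore,
\begin{equation}\label{upper}
\|\mathcal A\|_\ast\leq2^{\frac N{4k}}\,(I_1\cdots I_{N-1})^{\frac12-\frac1{4k}}\prod_{j=1}^k\|A_{(S_j)}\|_\ast^{1/k}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that both tensors are nonzero. Put $V_i:=\mathbb C^{I_i}$, $\nu_j:=\|A_{(S_j)}\|_\ast$, $\Theta:=\mathcal T^{\otimes q}$ and $\Psi:=\mathcal A^{\otimes q}$, and fix $x>0$. We use two facts about the action of $\mathfrak S_q$ on $V_S^{\otimes q}$.
\begin{itemize}
\item[(a)] Its commutant is the $q$th symmetric power of $\operatorname{End}(V_S)$, which has dimension at most $h:=(q+1)^{(\dim V)^2}$. So $V_S^{\otimes q}$ is a direct sum of at most $h$ irreducible representations.
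\item[(b)] If $\Phi$ is symmetric, then $\Phi_{(S)}\Phi_{(S)}^*$ commutes with the action. So, in the isotypic component of an irreducible representation of dimension $d$, each singular value of $\Phi_{(S)}$ occurs at least $d$ times.
\end{itemize}

For $2\leq j\leq k$, let $Q_j$ be the $S_j$-projection onto the components whose irreducible representations have dimension at most $(x\nu_j)^{2q}$. Such truncations are familiar from universal quantum source coding \cite{hayashi}. By (a), $Q_j$ has rank at most $h(x\nu_j)^{2q}$. The singular values of $\Psi_{(S_j)}$ sum to $\nu_j^q$. By (b), each of those that $Q_j$ discards is at most $\nu_j^q/(x\nu_j)^{2q}$. Hence $\|\Psi-Q_j\Psi\|_{\HS}^2\leq x^{-2q}$. Since
\[
\Psi-Q_k\cdots Q_2\Psi=\sum_{j=2}^kQ_k\cdots Q_{j+1}(\Psi-Q_j\Psi),
\]
the symmetric vector $\Theta':=Q_2\cdots Q_k\Theta$ satisfies
\begin{equation}\label{head-tail}
|\langle\mathcal T,\mathcal A\rangle|^q\leq|\langle\Theta',\Psi\rangle|+k\big(\|\mathcal T\|_{\HS}/x\big)^q\leq s\,\nu_1^q+k\big(\|\mathcal T\|_{\HS}/x\big)^q,
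\end{equation}
where $s$ is the largest singular value of $\Theta'_{(S_1)}$.

The value $s$ occurs in the component of some irreducible representation, say of dimension $d$. Let $Q_1$ be the $S_1$-projection onto this component. Its rank is at most $hd$ by (a), and $ds^2\leq\|Q_1\Theta'\|_{\HS}^2$ by (b).

Let $\mathfrak P_j$ be the partition obtained by cutting $[N]$ along $S_1,\dots,S_j$. On $G_{\mathfrak P_0}=\mathfrak S_q$, the function $Z_{Q_1\Theta'}$ is the constant $\|Q_1\Theta'\|_{\HS}^2$. As the sets separate the modes, $G_{\mathfrak P_k}=\mathfrak S_q^N$. Applying Lemma~\ref{lem:split} to $Q_1,\dots,Q_k$ in turn, with $p=1,2,\dots,2^{k-1}$, we get
\[
ds^2\leq hd\,\prod_{j=2}^k\big(h(x\nu_j)^{2q}\big)\ \|Z_\Theta\|_{L^{2^k}(\mathfrak S_q^N)}.
\]
Cancel $d$, substitute in \eqref{head-tail}, take $q$th roots and let $q\to\infty$. Since $h^{1/q}\to1$, Proposition~\ref{prop:contraction} gives
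\[
|\langle\mathcal T,\mathcal A\rangle|\leq\max\Big\{x^{k-1}\nu_1\cdots\nu_k\sqrt{\|\mathcal T\|_{\mathbb C}\|\mathcal T\|_{\HS}},\ \ \|\mathcal T\|_{\HS}/x\Big\}.
\]
Choosing $x$ so that the two terms are equal proves \eqref{pairing}. Maximizing over $\|\mathcal T\|\leq1$ and using \eqref{basic} and \eqref{complex} proves \eqref{upper}.
\end{proof}

We turn to tensors whose flattenings are all small. The starting point is the normalized determinant
\[
\mathcal D:=\frac1{\sqrt{N!}}\sum_{\pi\in\mathfrak S_N}\operatorname{sgn}(\pi)\,\mathbf e_{\pi(1)}\otimes\dots\otimes\mathbf e_{\pi(N)}\in\mathbb T_{N,N},\qquad\|\mathcal D\|_{\HS}=1 .
\]
The columns of its flattening along $S$ are alternating tensors, so this flattening has rank at most $\binom N{|S|}\leq2^N$. On the other hand $\|\mathcal D\|_\ast=\sqrt{N!}$ \cite{derksen}. For fixed $N$ this gap is only a constant, and we have to turn it into a power of $n$.

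For a partition $\mathfrak P$ of $[N]$, let $\mathcal C_{\mathfrak P}$ be the $|\mathfrak P|$-tensor obtained from an $N$-tensor $\mathcal C$ by merging the modes in each block.

\begin{lemma}[The Determinant]\label{lem:det}
For every partition $\mathfrak P$ of $[N]$ and every $u>0$,
\[
\|\mathcal D_{\mathfrak P}\|_{\mathbb C}\leq e^{2uN}(u^4N)^{-|\mathfrak P|/2}.
\]
\end{lemma}

\begin{proof}
Let $b_s$ be the number of blocks of size $s$, and let $b:=|\mathfrak P|$. Consider a product $\mathbf y=\bigotimes_{B\in\mathfrak P}\mathbf y_B$ of complex unit vectors. In each block $B$ of even size, single out one mode and write $\mathbf y_B=\sum_{a=1}^N\mathbf e_a\otimes\mathbf y_{B,a}$, where $\sum_a\|\mathbf y_{B,a}\|\leq\sqrt N$. This expresses $\mathbf y$ as a combination of unit vectors that are products over a finer partition, with coefficients of total modulus at most $\prod_{s\text{ even}}N^{b_s/2}$.

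The finer blocks fall into disjoint families, each consisting of blocks of one odd size. An odd $s$ gives one family of $b_s$ blocks. An even $s$ gives two such families, with block sizes $1$ and $s-1$. Exchanging two blocks of a family is an odd permutation of the modes, so $\mathcal D$ is fixed by antisymmetrization over the blocks of each family. Antisymmetrization is an orthogonal projection, and by Hadamard's inequality it maps a product of $b_s$ unit vectors to a vector of length at most $(b_s!)^{-1/2}$. As $b_s!\leq N^{b_s}$, we obtain
\[
|\langle\mathcal D,\mathbf y\rangle|\leq\prod_{s\text{ odd}}\frac1{\sqrt{b_s!}}\prod_{s\text{ even}}\frac{N^{b_s/2}}{b_s!}\leq N^{b/2}\prod_s\frac1{b_s!}.
\]
Finally, use $1/b_s!\leq e^{t_s}t_s^{-b_s}$ with $t_s:=u^2N(1+u)^{-s}$. Since $\sum_{s\geq1}t_s=uN$ and $\sum_ssb_s=N$,
\[
\prod_s\frac1{b_s!}\leq e^{uN}(1+u)^N(u^2N)^{-b}\leq e^{2uN}(u^2N)^{-b}.
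\]
The result follows.
\end{proof}

We will use the following theorem of Lata\l a \cite[Theorem 1]{latala}. If $\mathcal C$ is a real $N$-tensor of any dimensions, $\mathbf g_1,\dots,\mathbf g_N$ are independent standard Gaussian vectors and $p\geq2$, then
\begin{equation}\label{latala}
\|\langle\mathcal C,\mathbf g_1\otimes\dots\otimes\mathbf g_N\rangle\|_{L^p}\leq C_N\sum_{\mathfrak P}p^{|\mathfrak P|/2}\|\mathcal C_{\mathfrak P}\|,
\end{equation}
where the sum runs over all partitions of $[N]$.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $N\geq3$, and let $0<u\leq1$ satisfy $u^4N>1$. Then, for all $n\geq2$,
\[
\rho_N(n)\geq c_N\,n^{\frac N2-\frac{(2u+\ln2)N}{\ln(u^4N)}} .
\]
\end{proposition}

\begin{proof}
Put $m:=\lceil2\ln n/\ln(u^4N)\rceil$ and $\mathcal C:=\mathcal D^{\boxtimes m}$. Corollary~\ref{cor:kronecker}, applied to $\mathcal D_{\mathfrak P}$, and Lemma~\ref{lem:det} give
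\begin{equation}\label{partition}
\|\mathcal C_{\mathfrak P}\|\leq e^{uNm}(u^4N)^{-|\mathfrak P|m/4}\leq e^{uNm}\,n^{-|\mathfrak P|/2}\quad\text{for every }\mathfrak P .
\end{equation}
Let $G_1,\dots,G_N$ be independent $n\times N^m$ matrices with independent standard Gaussian entries, and define
\[
\mathcal B:=(G_1\otimes\dots\otimes G_N)\,\mathcal C\in\mathbb T_{N,n}.
\]
Flattening ranks multiply under Kronecker products and do not increase under linear maps on the modes. So every flattening of $\mathcal B$ has rank at most $2^{Nm}$, and
\[
\|\mathcal B\|_\flat\leq2^{Nm/2}\|\mathcal B\|_{\HS}.
\]
For unit vectors $\mathbf x_i$, the vectors $\mathbf g_i:=G_i^{\mathsf T}\mathbf x_i$ are independent and standard Gaussian, and
\[
\langle\mathcal B,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle=\langle\mathcal C,\mathbf g_1\otimes\dots\otimes\mathbf g_N\rangle .
\]
This variable has $L^2$ norm $\|\mathcal C\|_{\HS}=1$. By \eqref{latala} and \eqref{partition}, its $L^{Nn}$ norm is at most $C_Ne^{uNm}$. Lemma~\ref{lem:random} now provides a nonzero value of $\mathcal B$ with
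\[
\frac{\|\mathcal B\|_\ast}{\|\mathcal B\|_\flat}\geq c_N\,n^{N/2}\exp\Big(-\frac{(2u+\ln2)Nm}2\Big).
\]
Since $m\leq1+2\ln n/\ln(u^4N)$ and $u\leq1$, the result follows.
\end{proof}

The two propositions and Theorem~\ref{thm:universal} combine to give the main result.

\begin{theorem}[The Exponent]\label{thm:main}
Let $N\geq3$, $n\geq2$ and $k=\lceil\log_2N\rceil$. Then
\begin{equation}\label{main}
c_N\,n^{\frac N2-\frac{4N}{\log_2N}}\leq\kappa_N(n)\leq2^{\frac N{4k}}\,n^{\frac{N-1}2-\frac{N-1}{4k}},
\end{equation}
and the upper bound is achieved by the average of $k$ matrix flattening nuclear norms. Moreover, let $\underline\alpha_N$ and $\overline\alpha_N$ be the lower and upper limits of $\ln\kappa_N(n)/\ln n$ as $n\to\infty$. Then, as $N\to\infty$,
\begin{equation}\label{asymptotic}
\frac N2-\big(1+o(1)\big)\frac N{\log_2N}\ \leq\ \underline\alpha_N\ \leq\ \overline\alpha_N\ \leq\ \frac N2-\Big(\frac14-o(1)\Big)\frac N{\log_2N}.
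\end{equation}
The same bounds hold for $\rho_N(n)$.
\end{theorem}

\begin{proof}
Choose $S_1,\dots,S_k$ that separate the modes, and put $L(\mathcal A):=\frac1k\bigoplus_jA_{(S_j)}$. Then
\[
\prod_{j=1}^k\|A_{(S_j)}\|_\ast^{1/k}\leq\|L(\mathcal A)\|_\ast\leq\|\mathcal A\|_\flat\leq\|\mathcal A\|_\ast ,
\]
so the upper bounds for both $\kappa_N(n)$ and $\rho_N(n)$ follow from \eqref{upper}.

By \eqref{kappa-rho}, it suffices to prove the lower bounds for $\rho_N(n)$. For \eqref{main}, take $u=1$ in Proposition~\ref{prop:lower} and note that $2+\ln2<4\ln2$. For \eqref{asymptotic}, take $u=1/\ln N$, which is allowed for all large $N$.
\end{proof}

The exponent on the right of \eqref{main} is smaller than $N/2-1$ exactly when $N-1>2k$, that is, for $N=8$ and for all $N\geq10$.

\section{Generalization}\label{sec:general}
The bounds extend to unequal dimensions, and the lower bound does not depend on linearity.

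\begin{theorem}[General Relation]\label{thm:general}
Let $N\geq3$, $2\leq I_1\leq\dots\leq I_N$ and $k=\lceil\log_2N\rceil$. Let $\kappa$ be the infimum of the numbers $D$ for which there is a map $F$, not necessarily linear, from $\mathbb R^{I_1\times\dots\times I_N}$ to a space of real matrices with
\[
\|F(\mathcal A)-F(\mathcal B)\|_\ast\leq\|\mathcal A-\mathcal B\|_\ast\leq D\,\|F(\mathcal A)-F(\mathcal B)\|_\ast\quad\text{for all }\mathcal A,\mathcal B .
\]
Then
\[
c_N\,I_1^{\frac N2-\frac{4N}{\log_2N}}\leq\kappa\leq2^{\frac N{4k}}(I_1\cdots I_{N-1})^{\frac12-\frac1{4k}} .
\]
If $N=3$, then $c\sqrt{I_1}\leq\kappa\leq\sqrt{I_1}$ with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
The general upper bound follows from \eqref{upper} as before. For $N=3$, the upper bound is Hu's inequality $\|\mathcal A\|_\ast\leq\sqrt{I_1}\,\|A_{(\{3\})}\|_\ast$ \cite{hu}.

For the lower bounds, note that $F$ is Lipschitz, so by Rademacher's theorem it is differentiable at some point. Its derivative $L$ there is linear and satisfies the inequalities in \eqref{distortion} on $\mathbb R^{I_1\times\dots\times I_N}$. Padding with zeros embeds $\mathbb T_{N,I_1}$ in this space and preserves the nuclear norm, because coordinate projections in the modes do not increase it. Hence $D\geq\kappa_N(I_1)$, and we conclude by Theorem~\ref{thm:main} and Corollary~\ref{cor:three}.
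\end{proof}

\end{document}
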